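# Approximate Bayes Model Selection for Markov Random Fields without Uniqueness, outside a Thin Set of Parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Seymour and Ji showed that Schwarz's criterion (BIC) asymptotically makes the Bayes choice among finitely many Markov random field models when the interaction is weak. We treat stationary, finite-state, finite-range fields on $\mathbb Z^d$, $d\ge2$, with identifiable interactions of any strength, using the likelihood conditional on the observed boundary. Suppose the true model has dimension $k$ and every other candidate containing it has at least $r$ further parameters. Then BIC and the Bayes procedure both choose the true model with probability tending to one, at every parameter outside a set of $(k-r)$-dimensional Hausdorff measure zero. Unless $d=2$ and $r=1$, the convergence is almost sure outside a set of dimension at most $k-r+2/d$. In the remaining case it is almost sure at almost every parameter at which a weak variance bound holds. An Ising example shows that the observed boundary cannot in general be replaced by a periodic extension of the image.

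KEY WORDS AND PHRASES: BIC, Bayes factor, Gibbs random fields, phase transition, pressure, Monge–Ampère measure.

AMS CLASSIFICATION: primary – 62F15, 62M40; secondary – 60G60, 82B20.

## 1 Introduction

Markov random fields (MRFs), or Gibbs random fields (GRFs), are standard models for textures and other lattice data (Cross and Jain, 1983; Geman and Geman, 1984). Seymour and Ji (1996) proved that the criterion of Schwarz (1978) is an approximate Bayes procedure for choosing among planar pair-potential models. Besides identifiability, they assumed the uniqueness condition of Simon (1979) and a nondegenerate limiting covariance. For the Ising model this requires $|\beta|<1/4$, well below the critical value $0.44$.

Work which allows phase transitions has mostly replaced the likelihood by the pseudo-likelihood. Ji and Seymour (1996) and Csiszár and Talata (2006) proved consistency of penalized pseudo-likelihood criteria, the latter without stationarity or a bound on the range. Miller (2021) obtained Laplace approximations for pseudo-likelihood posteriors. For the full likelihood, Comets (1992) proved consistency of the maximum likelihood estimate. Stoehr (2017) gives a survey. We know of no published result comparing the full-likelihood BIC with the Bayes choice for interactions of arbitrary strength.

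The obstacle is that the log-likelihood need not be approximately quadratic. Discarding a null set of parameters in each model does not help. The true model is itself a null set in every larger candidate, and phases may coexist all along it, as in the low-temperature Ising model with zero field. We therefore avoid Laplace's method and require no smoothness in the larger models. The exceptional set is determined by the pressure of the true model alone. For convergence in probability it has zero surface measure on every smooth hypersurface of that model, so almost every point of a surface of phase transitions is covered too.

Section 2 contains the set-up and the theorems. Section 3 gives the estimates on the likelihood ratio. Section 4 treats examples, periodic extension, and the Monte Carlo criterion. The proofs are in Section 5.

## 2 Set-up and Main Results

### 2.1 Markov Random Fields and the Model Selection Problem

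Let $d\ge2$, let $S$ be finite, and let $\Omega=S^{\mathbb Z^d}$. Distances between sites are in the maximum norm. Fix $f:\Omega\to\mathbb R^K$ depending only on the sites within distance $R$ of the origin, and let $f_i$ be its translate to the site $i$. For finite $\Lambda$ and $\varphi\in\mathbb R^K$, put

$$Y_\Lambda=\sum_{i:\,\mathrm{dist}(i,\Lambda)\le R}f_i,\qquad Z_\Lambda(\varphi,x)=\sum_{z\in S^\Lambda}e^{\varphi\cdot Y_\Lambda(zx_{\Lambda^c})},\qquad \gamma_\Lambda^\varphi(x)=\frac{e^{\varphi\cdot Y_\Lambda(x)}}{Z_\Lambda(\varphi,x)}.$$

A field $X$ with law $P$ is a GRF with parameter $\theta$ if, for every finite $\Lambda$, $\gamma^\theta_\Lambda$ is the conditional law of $X_\Lambda$ given $\mathcal F_\Lambda=\sigma(X_i:i\notin\Lambda)$. Pair-potentials are the case in which the components of $f$ are $U_1(x_0)$ and $U_2(x_0,x_j)$.

Let $\Lambda_n=\mathbb Z^d\cap(-n/2,n/2]^d$ and $N=n^d$. A subscript $n$ stands for $\Lambda_n$. The *pressure*

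$$p(\varphi)=\lim_{n\to\infty}N^{-1}\log Z_n(\varphi,x)$$

exists uniformly in $x$, does not depend on $x$, and is convex (Georgii, 1988, Chapter 15). The data consist of $X$ on $\Lambda_n$ and on a surrounding frame of width $2R$. The likelihood is

$$L_n(\varphi)=\gamma_n^\varphi(X).$$

Seymour and Ji use the *tiled* likelihood $\tilde L_n(\varphi)=\gamma^\varphi_n(\tilde X)$, where $\tilde X$ is the periodic extension of $X_{\Lambda_n}$. We return to it in Theorem 4 and Proposition 1.

The candidate models are finitely many distinct linear subspaces $T_m\subset\mathbb R^K$, of dimensions $k_m$. The prior is $\sum_m\alpha_m\pi_m$, where $\alpha_m>0$ and $\pi_m$ has a continuous positive probability density on $T_m$ (a point mass if $k_m=0$). Define

$$Q_m=\sup_{T_m}\log L_n-\frac{k_m}2\log N,\qquad M_m=\alpha_m\int L_n\,d\pi_m .$$

BIC chooses the model of largest $Q_m$. The Bayes procedure for 0–1 loss chooses the model of largest $M_m$.

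As in Seymour and Ji, the true parameter $\theta$ is supposed to have a *true model* $m_*$. This is a candidate which contains $\theta$ and is contained in every candidate that contains $\theta$. We write $T,k,Q_*,M_*$ for its subspace, dimension and criteria, and set

$$r=\min\{k_m-k:\ T_m\supsetneq T\}\ge1,$$

with $r=\infty$ if there is no larger candidate. The conclusion we seek is

$$Q_*-Q_m\to\infty\quad\text{and}\quad M_m/M_*\to0\qquad\text{for every }m\ne m_*. \tag{2.1}$$

It implies that BIC asymptotically makes the Bayes choice, that this choice is the true model, and that its posterior probability tends to one.

### 2.2 Main Results

We keep only the first of the three assumptions of Seymour and Ji.

**(A1)** *Identifiability.* Distinct parameters give distinct local characteristics. Equivalently, for each $u\ne0$ there are configurations $x,x'$, differing only at the origin, with $u\cdot Y_{\{0\}}(x)\ne u\cdot Y_{\{0\}}(x')$.

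To define the exceptional sets, let $g(\varphi)=p(\varphi)+|\varphi|^2/2$ for $\varphi\in T$. Its Monge–Ampère measure $\mu(B)=\mathrm{vol}_k(\partial g(B))$, where $\partial g$ is the subdifferential, is a locally finite Borel measure on $T$ (Gutiérrez, 2001, Section 1.1). For $0<s<k$, let

$$E_s=\Big\{\theta\in T:\ \limsup_{\rho\downarrow0}\rho^{s-k}\mu(B(\theta,\rho))=\infty\Big\},$$

and let $E_s=\emptyset$ for $s\ge k$. If this upper limit is at least $\lambda$ throughout a Borel set $B$, then $\lambda\mathcal H^{k-s}(B)\le C\mu(B)$, where $\mathcal H$ denotes Hausdorff measure (Mattila, 1995, Theorem 6.9). Hence

$$\mathcal H^{k-s}(E_s)=0,\qquad 0<s<k. \tag{2.2}$$

In the theorems, $P$ is any stationary GRF with parameter $\theta$. It need not be unique or ergodic.

**Theorem 1** *Under (A1), if $\theta\notin E_r$, then (2.1) holds in $P$-probability.*

**Theorem 2** *Assume (A1).*

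*(a) If $\theta\notin E_s$ for some $0<s<r-2/d$, then (2.1) holds $P$-a.s. Unless $d=2$ and $r=1$, the excluded parameters form a set of Hausdorff dimension at most $k-r+2/d<k$, which is empty if this number is negative.*

*(b) If $d=2$ and $r=1$, then for Lebesgue-almost every $\theta\in T$, (2.1) holds $P$-a.s. along any fixed sequence $n_j\ge j^{1+\varepsilon}$, $\varepsilon>0$.*

To obtain the full sequence in case (b), we use a further condition.

**(V)** For some $0<\kappa\le1/2$, $\ \mathbb E|Y_n-\mathbb E(Y_n\mid\mathcal F_n)|^2=O(N^{2-2\kappa})$.

The left side is always $o(N^2)$, as the proof of Lemma 1 shows. Condition (V) holds if the covariances of the $f_i$ decay like some power of the distance, however small. It passes to finite mixtures of GRFs with parameter $\theta$.

**Theorem 3** *Under (A1) and (V), if $\theta\notin E_s$ for some $0<s<\kappa r$, then (2.1) holds $P$-a.s.*

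Dobrushin's condition is $\sum_{j\ne0}c_j<1$, where $c_j$ is the largest change, in total variation, of the conditional law at the origin caused by changing $x_j$. It is implied by Simon's condition (Georgii, 1988, Proposition 8.8). The next result therefore contains Theorem 1 of Seymour and Ji and removes its covariance assumption.

**Theorem 4** *Let $d=2$. Under (A1) and Dobrushin's condition at $\theta$, (2.1) holds $P$-a.s., both for $L_n$ and for the tiled likelihood $\tilde L_n$.*

We do not claim that the dimension bounds are attained. We also leave open whether Theorem 2(b) holds along all $n$ without (V).

## 3 The Likelihood Ratio

Fix $\theta$ and $P$, and take $n$ large. Positive constants $c,C$ may depend on the models, the prior, $\theta$ and $P$, but not on $n$ or on the variables $u,A,t,\eta$ below. Put

$$W_\Lambda(u)=\frac{\gamma_\Lambda^{\theta+u}(X)}{\gamma^\theta_\Lambda(X)}=e^{u\cdot Y_\Lambda-\psi_\Lambda(u)},\qquad \psi_\Lambda(u)=\log\mathbb E(e^{u\cdot Y_\Lambda}\mid\mathcal F_\Lambda).$$

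Then $\log W_n$ is concave, is $CN$-Lipschitz, and vanishes at $0$. Also $\mathbb E(W_\Lambda(u)\mid\mathcal F_\Lambda)=1$. If $\Lambda'\subset\Lambda$, then $Y_\Lambda-Y_{\Lambda'}$ is $\mathcal F_{\Lambda'}$-measurable, so

$$W_{\Lambda'}(u)=\frac{e^{u\cdot Y_\Lambda}}{\mathbb E(e^{u\cdot Y_\Lambda}\mid\mathcal F_{\Lambda'})}=\frac{W_\Lambda(u)}{\mathbb E(W_\Lambda(u)\mid\mathcal F_{\Lambda'})}. \tag{3.1}$$

Call blocks $B_a$ *separated* if their mutual distances exceed $2R$. If $\Lambda'$ is their union, then under any parameter they are conditionally independent given $\mathcal F_{\Lambda'}$. Moreover $Y_{\Lambda'}=\sum_aY_{B_a}$ and $W_{\Lambda'}=\prod_aW_{B_a}$.

### 3.1 Directions within the True Model

The divergence $D_n(u)=-\mathbb E\log W_n(u)$ is convex and nonnegative, with $D_n(0)=0$. Put

$$I(u)=p(\theta+u)-p(\theta)-u\cdot\mathbb Ef .$$

Part (a) of the first lemma is the block argument familiar from the variational principle (cf. Georgii, 1988, Section 15.4). What matters here is that it has no additive boundary error.

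**Lemma 1** *(a) $D_n(u)\le(n+2R)^dI(u)$ for all $u$.*

*(b) For each fixed $t$, $\sup_{|u|\le t/N}D_n(u)\to0$.*

For $k\ge1$, consider the convex body

$$\Sigma_n=\{u\in T:\ |u|\le N^{-1/2},\ D_n(u)\le1\}.$$

By the theorem of John (1948), it contains an ellipsoid whose $k$-fold dilation about its center contains $\Sigma_n$. Let this ellipsoid have center $z$, orthonormal axes $e_1,\dots,e_k$, and semi-axes $a_1\ge\dots\ge a_k$, all depending on $n$. Put

$$b_i=\frac{N^{-1/2}}{a_i}\ge1,\qquad \Delta_n=b_1\cdots b_k,$$

with $\Delta_n=1$ if $k=0$. Thus $\Delta_n$ measures how far the volume of $\Sigma_n$ falls below the value $N^{-k/2}$ underlying Schwarz's penalty. The next lemma adapts a slicing argument of Mooney (2015, Lemma 3.3) from the regularity theory of the Monge–Ampère equation.

**Lemma 2** *If $s>0$ and $\theta\notin E_s$, then $\Delta_n=o(N^{s/2})$.*

**Lemma 3** *For $A\ge1$ there is an event $H_n(A)$, of probability at least $1-20k/A$, on which the following hold for all $1\le j\le n$.*

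*(a) At sample size $j$, $\ M_*/L_j(\theta)\ge cA^{-k}N^{-k/2}\Delta_n^{-1}$.*

*(b) For each $i\le k$, $e_i\cdot Y_j$ lies in an $\mathcal F_j$-measurable interval of length $2A/a_i$.*

### 3.2 Arbitrary Directions

The next two lemmas use no information about the pressure. The first builds a test by the coding method of Besag (1974). Combining tests with the prior mass of a Kullback–Leibler neighborhood goes back to Schwartz (1965); see Ghosal, Lember and van der Vaart (2008) for model selection. Put $\rho_n=N^{-1/2}\log N$.

**Lemma 4** *Assume (A1).*

*(a) For $|u|\le1$, all eigenvalues of $-\nabla^2\log W_n(u)$ are at least $cN$.*

*(b) For $A\ge1$ there is an event $G_n(A)$, of probability at least $1-2Ke^{-cA^2}$, such that*

$$\mathbb E[W_n(u);G_n(A)]\le e^{-cN|u|^2}\qquad\text{for }C_1AN^{-1/2}\le|u|\le1 .$$

*(c) Almost surely, for all large $n$ and all $|u|\ge\rho_n$, $\ \log W_n(u)\le-c|u|\sqrt N\log N$.*

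The second lemma bounds the maximized likelihood ratio. A union bound over a grid would be too costly. We save one coordinate, and a square root in each of the others, by the method of Dudley (1974) and Bronshtein and Ivanov (1975) for approximating a convex set with few half-spaces.

**Lemma 5** *Let $V\subset\mathbb R^K$ be a subspace with orthonormal basis $e_1,\dots,e_q$, $q\ge1$. For $i<q$, let $\mathcal I_i$ be an $\mathcal F_n$-measurable interval of deterministic length $\ell_i>0$. Then*

$$P\Big(\sup_{u\in V,\,|u|\le\rho_n}\log W_n(u)\ge t,\ \ e_i\cdot Y_n\in\mathcal I_i\ \forall i<q\Big)\le Ce^{-t}\log N\prod_{i<q}\big(1+\sqrt{\rho_n\ell_i}\big).$$

## 4 Examples and Implementation

**Example 4.1** Suppose that near $\theta$ the restriction of $p$ to $T$ is the maximum of at most $r+1$ functions with Lipschitz gradients, as is usual at a first-order transition. Then $\partial g(B(\theta,\rho))$ lies within $C\rho$ of a fixed polytope of dimension at most $r$. Hence $\theta\notin E_r$, and Theorem 1 applies at $\theta$ itself.

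**Example 4.2** Let the true model be the planar nearest-neighbor Ising model with zero field and $\beta>0$. The other candidates may involve an external field or any local statistics satisfying (A1). The formula of Onsager (1944) gives $\mu(B(\beta,\rho))=O(\rho\log(1/\rho))$, so every $E_s$ is empty.

Every GRF is a mixture of the plus and minus phases (Aizenman, 1980; Higuchi, 1981). In these phases spin covariances decay at least like a power (McCoy and Wu, 1973). By the FKG inequality, so do the covariances of all local functions. Thus (V) holds, and Theorem 3 gives (2.1) almost surely at every $\beta>0$, including the critical point.

The next result explains why we condition on the observed frame.

**Proposition 1** *Let $d=2$, $S=\{-1,1\}$ and $f(x)=(x_0x_{(3,0)}+x_0x_{(0,3)},\,x_0)$, with parameter $(\beta,h)$. Let the candidates be $T_1=\{h=0\}$ and $T_2=\mathbb R^2$. For every sufficiently large $\beta$ there is a stationary GRF with parameter $(\beta,0)$ under which BIC computed from $\tilde L_n$ chooses the wrong model $T_2$ with probability tending to one, as $n\to\infty$ through integers not divisible by $3$.*

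Here $k=r=1$, so by Theorem 1 both procedures based on $L_n$ choose $T_1$ with probability tending to one.

Finally, Seymour and Ji give a Monte Carlo criterion based on Geyer and Thompson (1992). It replaces $Z_n(\varphi,X)/Z_n(\varphi_0,X)$ by the average of $e^{(\varphi-\varphi_0)\cdot Y_n}$ along an irreducible chain with equilibrium $\gamma_n^{\varphi_0}$.

For each $n$, choose the run so long that, for any frame and starting state, all empirical frequencies are within a factor $e$ of their equilibrium values with probability at least $1-n^{-2}$. Almost surely, for large $n$, the Monte Carlo criteria then differ from the $Q_m$ by a common constant and errors of at most $1$. Since the gaps in (2.1) diverge, Theorems 1–4 carry over to this criterion. This argument gives no practical bound on the run length.

## 5 Proofs

**Proof of Lemma 1.** (a) A cube $\Lambda$ of side $l(n+2R)$ contains $l^d$ separated translates of $\Lambda_n$. Let $\Lambda'$ be their union. By stationarity, (3.1) and Jensen's inequality,

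$$l^dD_n(u)=-\mathbb E\log W_\Lambda(u)+\mathbb E\log\mathbb E(W_\Lambda(u)\mid\mathcal F_{\Lambda'})\le-\mathbb E\log W_\Lambda(u).$$

Divided by $|\Lambda|$, the right side tends to $I(u)$ as $l\to\infty$.

(b) By the mean ergodic theorem, $Y_n/N\to\xi$ in $L^2$ for some $\xi$. The limit along an almost surely convergent subsequence is unaffected by changing finitely many sites. So $\xi$ has a version which is $\mathcal F_n$-measurable for every $n$. Therefore $S_n=Y_n-\mathbb E(Y_n\mid\mathcal F_n)$ satisfies

$$\|S_n\|_2\le\|Y_n-N\xi\|_2=o(N).$$

Also $|S_n|\le CN$. For $|u|\le t/N$,

$$D_n(u)=\mathbb E\log\mathbb E(e^{u\cdot S_n}\mid\mathcal F_n)\le\log\mathbb Ee^{t|S_n|/N}\to0.\qquad\square$$

**Proof of Lemma 2.** We may assume $k\ge1$. We first show that, for $0\le j<k$,

$$\mu\big(B(\theta,Ca_{j+1})\big)\ge c\,a_{j+1}^{\,j}\prod_{i>j}\frac1{Na_i}. \tag{5.1}$$

For $u\in T$, put $g_0(u)=I(u)+|u|^2/2$. This function is nonnegative, vanishes at $0$, and differs from $g(\theta+u)$ by an affine function. Let $\tau=\{2(1+2R)^dN\}^{-1}$. By Lemma 1(a), $\{g_0\le\tau\}\subset\Sigma_n$.

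Write $u_i=u\cdot e_i$. Since $0\in\Sigma_n$, we have $|u_i|\le2ka_i$ on $\Sigma_n$. By convexity, $u/(1+g_0(u)/\tau)$ belongs to $\{g_0\le\tau\}$. Hence

$$|u_i|\le2ka_i\,(1+g_0(u)/\tau)\qquad\text{for all }u\in T .$$

Let $V$ be the span of $e_{j+1},\dots,e_k$, and let $y\in V$ satisfy $|y_i|\le\tau/(4k^2a_i)$ for $i>j$. Then $y\cdot u\le(\tau+g_0(u))/2$. The minimizer $u_y$ of $g_0(u)-y\cdot u$ over $V$ has $g_0(u_y)\le y\cdot u_y$. It follows that $g_0(u_y)\le\tau$, and so $|u_y|\le2k^{3/2}a_{j+1}$.

The subdifferential of the restriction of a finite convex function to $V$ is the projection of its subdifferential (Rockafellar, 1970, Theorem 23.9). So some $w_y\in\partial g_0(u_y)$ projects to $y$. Since $g_0-|\cdot|^2/2$ is convex, the inverse of $\partial g_0$ is defined on all of $T$ and is 1-Lipschitz. Therefore

$$B(w_y,a_{j+1})\subset\partial g_0\big(B(0,(2k^{3/2}+1)a_{j+1})\big).$$

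The slice of the right side over each such $y$ thus contains a $j$-dimensional ball of radius $a_{j+1}$. Fubini's theorem gives (5.1).

It suffices to prove the lemma along subsequences on which $b_1,\dots,b_j$ are bounded and the remaining $l=k-j$ numbers $b_i$ tend to infinity. The case $l=0$ is trivial.

Suppose $1\le l\le s$. By Lemma 1(b), for each fixed $t$ the body $\Sigma_n$ eventually contains the ball of radius $t/N$. Hence $Na_k\to\infty$, that is, $b_k=o(\sqrt N)$. Then $\Delta_n\le Cb_k^l=o(N^{s/2})$.

Suppose $l>s$. Since $\theta\notin E_s$, the left side of (5.1) is $O(a_{j+1}^{k-s})$. Using $1/(Na_i)=b_i/\sqrt N$, we get

$$\Delta_n\le C\prod_{i>j}b_i\le CN^{l/2}a_{j+1}^{\,l-s}=CN^{s/2}\,b_{j+1}^{\,s-l}=o(N^{s/2}).\qquad\square$$

**Proof of Lemma 3.** The case $k=0$ is trivial. Let $u$ be one of the $2k$ points $u_i^\pm=(z\pm a_ie_i)/A$. By convexity, $D_n(u)\le1/A$.

The variables $V_j=\mathbb E(W_n(u)\mid\mathcal F_j)$, for $j=n,n-1,\dots,0$, form a positive martingale ending at $V_0=W_n(u)$. The function $\chi(w)=w-1-\log w$ is convex and nonnegative, and it exceeds $1/10$ when $|\log w|\ge1/2$. Since $\mathbb E\chi(V_0)=D_n(u)$, Doob's inequality gives

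$$P\big(\max_j|\log V_j|\ge1/2\big)\le10/A .$$

By (3.1), $W_j(u)=V_0/V_j$. Hence the event

$$H_n(A)=\{|\log W_j(u_i^\pm)|\le1\text{ for all }i\le k,\ j\le n\text{ and both signs}\}$$

has the stated probability.

On this event, concavity gives $W_j\ge e^{-1}$ on the convex hull of the $u_i^\pm$. The hull lies in the unit ball and has volume $(2/A)^k\prod_ia_i/k!$. This proves (a). For (b), note that $\log W_j(u_i^+)-\log W_j(u_i^-)$ lies in $[-2,2]$, and that it equals $(2a_i/A)\,e_i\cdot Y_j$ plus an $\mathcal F_j$-measurable term. $\square$

**Proof of Lemma 4.** Let $B=[-2R,2R]^d\cap\mathbb Z^d$. The function $Y_{\{0\}}$ depends only on $x_B$, and $Y_B-Y_{\{0\}}$ does not depend on $x_0$. By (A1), $u\cdot Y_B$ is therefore nonconstant in $x_B$, for every $u\neq0$ and every boundary condition. By compactness, the eigenvalues of the covariance of $Y_B$ under $\gamma_B^\varphi$ are bounded below by a positive constant, uniformly in the boundary condition and in $|\varphi-\theta|\le1$.

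Place at least $cN$ separated translates $B_a$ of $B$ in $\Lambda_n$, and let $\mathcal G$ be generated by the sites outside them.

(a) The matrix in question is the covariance of $Y_n$ under $\gamma_n^{\theta+u}$. It dominates the mean conditional covariance given $\mathcal G$, which is a sum of at least $cN$ block covariances.

(b) Put

$$U_n=\sum_a\{Y_{B_a}-\mathbb E(Y_{B_a}\mid\mathcal G)\},\qquad G_n(A)=\{|U_n|\le A\sqrt N\},$$

where the centering is at $\theta$. Hoeffding's inequality, applied to each coordinate given $\mathcal G$, bounds $P(G_n(A)^c)$ as stated.

Under $\gamma_n^{\theta+u}$, given $\mathcal G$, the variable $U_n\cdot u/|u|$ is a sum of at most $N$ independent bounded terms. Integrating the block variances along the segment from $\theta$ to $\theta+u$ shows that its mean is at least $c_1N|u|$. If $c_1N|u|\ge2A\sqrt N$, Hoeffding's inequality bounds the probability of $G_n(A)$ under $\gamma_n^{\theta+u}$ by $e^{-cN|u|^2}$. That probability is $\mathbb E[W_n(u);G_n(A)\mid\mathcal F_n]$.

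(c) Take $A=(\log N)/C_1$ and a $1/N$-net of the sphere $|u|=\rho_n$ with at most $CN^K$ points. By (b), Markov's inequality and the Borel–Cantelli lemma, eventually $\log W_n\le-c(\log N)^2$ on the net. The Lipschitz bound extends this to the sphere, with a smaller $c$. Concavity along rays, with $\log W_n(0)=0$, gives (c). $\square$

**Proof of Lemma 5.** Condition on $\mathcal F_n$, so that $\psi_n$ and the box $\mathcal I=\prod_{i<q}\mathcal I_i$ are fixed. Write $u=(u',u_q)$, and write $(y,y_q)$ for the coordinates of the projection of $Y_n$ on $V$.

Moving $u_q$ by at most $1/N$ changes $\log W_n$ by at most $C$. On the event in question, therefore, $\log W_n(u)\ge t'=t-C$ for some $u$ in one of the $O(\log N)$ compact sets

$$\mathcal U=\{|u'|\le\rho_n,\ \sigma\le\pm u_q\le2\sigma\},\qquad\sigma=2^a/N,\quad a=0,1,\dots,\lfloor\log_2N\rfloor .$$

Fix one such set. Reversing $e_q$ if necessary, take the sign to be $+$. For $u\in\mathcal U$, define the affine function

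$$F_u(y)=\frac{\sigma}{u_q}\{u'\cdot y-\psi_n(u)-t'\}.$$

Its gradient has norm at most $\rho_n$, and

$$\log W_n(u)-t'=\frac{u_q}\sigma\{\sigma y_q+F_u(y)\}. \tag{5.2}$$

For each $y\in\mathcal I$, choose $u(y)\in\mathcal U$ maximizing $F_u(y)$, and let $v(y)$ be the gradient of $F_{u(y)}$. For $y,\bar y\in\mathcal I$, maximality at $\bar y$ gives

$$F_{u(y)}(y)-F_{u(\bar y)}(y)\le(v(y)-v(\bar y))\cdot(y-\bar y). \tag{5.3}$$

Put $\lambda_i=\sqrt{\rho_n/\ell_i}$ and $\Phi_i(y)=\lambda_iy_i+v_i(y)/\lambda_i$. Since $(a+b)^2\ge4ab$, the right side of (5.3) is at most $|\Phi(y)-\Phi(\bar y)|^2/4$.

The values of $\Phi_i$ lie in an interval of length $3\sqrt{\rho_n\ell_i}$. So $\Phi(\mathcal I)$ is covered by at most $\prod_{i<q}(1+3\sqrt{\rho_n\ell_i})$ unit cubes. For each cube which meets $\Phi(\mathcal I)$, choose one preimage $\bar y$.

If $y\in\mathcal I$ and $\sup_{\mathcal U}\log W_n\ge t'$, then (5.2) gives $\sigma y_q+F_{u(y)}(y)\ge0$. For the chosen $\bar y$ in the same cube, (5.3) and (5.2) then give $\log W_n(u(\bar y))\ge t'-q/2$. For each chosen $\bar y$, this event has conditional probability at most $e^{q/2-t'}$, by Markov's inequality. Sum over $\bar y$ and $\mathcal U$. $\square$

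**Proof of Theorem 1.** There are three steps. The first removes the models which do not contain $\theta$. The second bounds the probability that either procedure prefers a larger model. The third applies Lemma 2.

*Step 1.* The Lipschitz bound on the ball $|u|\le1/N$ gives $M_*\ge cN^{-k}L_n(\theta)$. Also $Q_*\ge\log L_n(\theta)-\frac k2\log N$. If $\theta\notin T_m$, then $T_m$ is at positive distance from $\theta$, and Lemma 4(c) gives both limits in (2.1) almost surely.

Every other $m\ne m_*$ has $T_m\supsetneq T$. Put $r_m=k_m-k\ge r$ and

$$\Gamma_m=\sup_{u\in T_m,\,|u|\le\rho_n}W_n(u),\qquad J_m=\int_{u\in T_m,\,|u|\le\rho_n}W_n(u)\,du .$$

By Lemma 4(c), almost surely for large $n$,

$$Q_*-Q_m\ge\frac{r_m}2\log N-\log\Gamma_m,\qquad\frac{M_m}{M_*}\le\frac{CJ_mL_n(\theta)}{M_*}+o(1). \tag{5.4}$$

*Step 2.* Let $n\le\bar n\le2n$ and $1\le A\le C(\log N)^2$. Complete the axes $e_1,\dots,e_k$ belonging to $\Sigma_{\bar n}$ to an orthonormal basis of $T_m$.

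On $H_{\bar n}(A)$, the first $k$ coordinates of $Y_n$ lie in $\mathcal F_n$-measurable intervals with $\rho_n\ell_i\le CAb_i\log N$. For the next $r_m-1$ coordinates we use the trivial length $\ell_i=CN$. Lemma 5 gives

$$P\Big(\Gamma_m\ge\frac{N^{r_m/2}}{\log N},\ H_{\bar n}(A)\Big)\le(\log N)^C\Delta_{\bar n}^{1/2}N^{(r_m-1)/4-r_m/2}\le(\log N)^C\Delta_{\bar n}^{1/2}N^{-(r+1)/4}. \tag{5.5}$$

Next, use $\mathbb EW_n(u)=1$ for $|u|\le C_1AN^{-1/2}$, and Lemma 4(b) for the other $u$. This gives $\mathbb E[J_m;G_n(A)]\le CA^KN^{-k_m/2}$. By Lemma 3(a) and Markov's inequality, for $\eta>0$,

$$P\Big(\frac{J_mL_n(\theta)}{M_*}\ge\eta,\ G_n(A)\cap H_{\bar n}(A)\Big)\le C\eta^{-1}A^{2K}\Delta_{\bar n}N^{-r/2}. \tag{5.6}$$

*Step 3.* Take $\bar n=n$, and fix $A$ and $\eta$. By Lemma 2, $\Delta_n=o(N^{r/2})$, so the bounds (5.5) and (5.6) tend to zero. The complement of $G_n(A)\cap H_n(A)$ has probability at most $2Ke^{-cA^2}+20k/A$. Let $A\to\infty$ and use (5.4). $\square$

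**Proof of Theorem 2.** In Step 2 above, let $\bar n=2^j$ be the least power of two with $\bar n\ge n$. Take $A=j^2$ and $\eta=1/\log N$. The probabilities of $H_{2^j}(j^2)^c$ are summable in $j$, and those of $G_n(A)^c$ are summable in $n$.

If $\theta\notin E_s$, then by Lemma 2 the bounds (5.5) and (5.6) add up to at most

$$(\log N)^C\big\{N^{(s-r-1)/4}+N^{(s-r)/2}\big\}. \tag{5.7}$$

(a) If $s<r-2/d$, both exponents are less than $-1/d$, because $d\ge2$. So (5.7) is summable in $n$. The Borel–Cantelli lemma and (5.4) give (2.1). The excluded set is $\bigcap_{0<s<r-2/d}E_s$, and (2.2) bounds its dimension.

(b) By (2.2), almost every $\theta$ lies in none of the sets $E_{1/i}$, $i\ge1$. For such $\theta$, (5.7) is at most $(\log N)^Cn^{s-1}$ with $s$ arbitrarily small. This is summable along the given sequence. $\square$

**Proof of Theorem 3.** Let $V\supset T$ be any subspace, of dimension $k+r'$. With $\bar n=2^j$ and $A=j^2$ as before, we show that almost surely, for all large $n$,

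$$\sup_{u\in V,\,|u|\le\rho_n}W_n(u)\le(\log N)^C\Delta_{\bar n}N^{(1/2-\kappa)r'}. \tag{5.8}$$

Write $\bar N=\bar n^d$, and let $Y$ be the projection of $Y_{\bar n}$ on $V$. By Lemma 3(b), (V) and Chebyshev's inequality, $Y$ lies with probability at least $1-C/A$ in an $\mathcal F_{\bar n}$-measurable box. The sides of the box are $2A/a_i$ for $i\le k$, and $2A\bar N^{1-\kappa}$ in the other $r'$ directions.

Let $\rho=\max_{\bar n/2<n\le\bar n}\rho_n$, and partition $V$ into congruent cubes of diameter $1/\rho$. The number of cubes meeting the box is at most

$$\nu=(\log\bar N)^C\Delta_{\bar n}\bar N^{(1/2-\kappa)r'}.$$

For a cube $\Xi$, the probabilities $q_n(\Xi)=P(Y\in\Xi\mid\mathcal F_n)$ form a martingale as $n$ decreases from $\bar n$. Stopping it when it first falls to $1/(A\nu)$ or below gives

$$P\Big(Y\in\Xi,\ \min_{n\le\bar n}q_n(\Xi)\le\frac1{A\nu}\ \Big|\ \mathcal F_{\bar n}\Big)\le\frac1{A\nu}.$$

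Sum over the cubes meeting the box. Outside an event of probability at most $C/j^2$, the cube $\Xi$ containing $Y$ has $q_n(\Xi)>1/(A\nu)$ for all $n\le\bar n$. For $u\in V$ with $|u|\le\rho$, we then have

$$\mathbb E(e^{u\cdot Y}\mid\mathcal F_n)\ge q_n(\Xi)\,e^{u\cdot Y-1},$$

so that $W_n(u)\le eA\nu$ by (3.1). The Borel–Cantelli lemma gives (5.8).

Now take $V=T_m$. By Lemma 2,

$$\Gamma_mN^{-r_m/2}\le(\log N)^CN^{s/2-\kappa r}\to0 .$$

Also $J_m\le C\rho_n^{k_m}\Gamma_m$, so Lemma 3(a) gives

$$J_mL_n(\theta)/M_*\le(\log N)^CN^{s-\kappa r}\to0 .$$

Step 1 of the proof of Theorem 1 completes the argument. $\square$

**Proof of Theorem 4.** By continuity, Dobrushin's condition holds uniformly on a ball $|\varphi-\theta|\le\delta$ with $\delta\le1$. For finite range it implies that covariances of local functions, and the influence of the boundary on their means, decay exponentially with distance. The decay is uniform in the volume and the boundary condition (Künsch, 1982; Georgii, 1988, Section 8.2). Summing over sites, we obtain on this ball, for all $x,x'$,

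$$\|\nabla^2\log Z_n(\varphi,x)\|\le CN,\qquad|\nabla\log Z_n(\varphi,x)-\nabla\log Z_n(\varphi,x')|\le Cn. \tag{5.9}$$

The first bound gives (V) with $\kappa=1/2$. It also gives $D_n(u)\le CN|u|^2$ for $|u|\le\delta$, so $\Delta_n$ is bounded. By (5.8) with $V=\mathbb R^K$ and Lemma 4(c), almost surely $\sup_uW_n(u)\le(\log N)^C$ for large $n$. Lemma 4(a) now gives, for $|u|\le\delta$,

$$\log W_n(u)\le2\log W_n(u/2)-cN|u|^2\le C\log\log N-cN|u|^2. \tag{5.10}$$

Let $\tilde W_n(u)=\tilde L_n(\theta+u)/\tilde L_n(\theta)$. Since $|Y_n(\tilde X)-Y_n(X)|\le Cn$, the second bound in (5.9) gives

$$|\log\tilde W_n(u)-\log W_n(u)|\le C\sqrt N|u|,\qquad|u|\le\delta .$$

So the final bound in (5.10) holds for $\tilde W_n$ too, with other constants. By concavity, both ratios are at most $e^{-cN}$ for $|u|\ge\delta$. The convex hull used in Lemma 3 lies in $|u|\le N^{-1/2}$, so for large $n$ both ratios are bounded below on it by a positive constant.

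For either likelihood, then, a model with $T_m\supsetneq T$ satisfies

$$Q_*-Q_m\ge\tfrac12\log N-C\log\log N,\qquad M_m/M_*\le(\log N)^CN^{-1/2}.$$

On a model not containing $\theta$, the likelihood ratio is uniformly at most $e^{-cN}$. This proves (2.1). $\square$

**Proof of Proposition 1.** We prove a Peierls estimate and then apply it on the cosets of $3\mathbb Z^2$.

*Step 1.* Consider the nearest-neighbor Ising model with zero field and coupling $\beta'\ge200$, on a rectangle with at most $w$ sites per side. Let the boundary be plus, except possibly on one side, where it is minus. Let $\nu$ be the number of minus spins. We claim that

$$\mathbb E\,e^{\beta'\nu/w}\le e^{5w}. \tag{5.11}$$

Take the minus side to be the bottom, and let $\mathcal L$ be the line of $w_1\le w$ dual edges along it. If there is no minus side, take $\mathcal L$ empty and $w_1=0$. A configuration corresponds to its set $\mathcal D$ of dual edges separating unequal spins, and has weight $e^{-2\beta'|\mathcal D|}$. The possible sets $\mathcal D$ are exactly those whose vertices of odd degree are the endpoints of $\mathcal L$.

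Let $\zeta_0$ be the component of $\mathcal D$ containing these endpoints, empty if $\mathcal L$ is. Deleting $\zeta_0$ and some other specified components $\zeta_1,\dots,\zeta_l$, and then taking the symmetric difference with $\mathcal L$, is an injection into the possible sets. Hence the probability that all these components occur is at most

$$\exp\Big\{-2\beta'(|\zeta_0|-w_1)-2\beta'\sum_{i\ge1}|\zeta_i|\Big\}.$$

Each component has an even number of vertical edges in each row. Each minus site has an odd number of vertical edges of $\mathcal D$ to its left. So every minus site lies, in its row, between two edges of some component. Let $a(\zeta)$ count the sites so placed for $\zeta$.

Since $\zeta_0$ has at least $w_1$ horizontal edges, $a(\zeta_0)\le w(|\zeta_0|-w_1)$. For the other components, $a(\zeta)\le|\zeta|\min(w,|\zeta|)$. Using $e^x\le1+xe^x$, we get

$$e^{\beta'\nu/w}\le e^{\beta'(|\zeta_0|-w_1)}\prod_{\zeta\ne\zeta_0}\Big(1+\frac{\beta'|\zeta|^2}we^{\beta'|\zeta|}\Big).$$

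At most $16^l$ connected sets of $l$ edges contain a given vertex. Expanding the product and taking expectations gives

$$\mathbb Ee^{\beta'\nu/w}\le\Big(\sum_{l\ge w_1}16^le^{-\beta'(l-w_1)}\Big)\exp\Big\{\frac{(w+1)^2\beta'}w\sum_{l\ge1}l^2(16e^{-\beta'})^l\Big\}\le2\cdot16^we^w .$$

This proves (5.11).

*Step 2.* The model of the proposition splits into nine nearest-neighbor Ising models, one on each coset of $3\mathbb Z^2$. Choose one coset uniformly at random and put it in the minus phase. Put the other eight, independently, in the plus phase. The resulting law $P$ is a stationary GRF.

Let $\delta>0$ be the probability of a minus spin in the plus phase. It tends to zero as $\beta\to\infty$. Take $\beta\ge201$ so large that $288\delta\le1/4$, and put $w=\lceil n/3\rceil$.

Under tiling, the four sides of the boundary of a coset are copied from its translates by $(\pm n,0)$ and $(0,\pm n)$. Since $3\nmid n$, these are four distinct cosets. So at most one side is copied from the minus coset.

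Call a boundary spin a *defect* if its sign differs from that of the phase it was copied from. There are at most $36w$ relevant boundary spins, and covariances in the two phases tend to zero with distance. Thus, with probability tending to one, there are at most $72\delta w$ defects, and $\Lambda_n$ contains at least $w^2/2$ minus spins.

Correcting one defect changes all conditional probabilities by a factor of at most $e^{4\beta'}$. After all defects are corrected, (5.11) applies to each coset. The field $h=-\beta'/(2w)$ multiplies the weight of a configuration with $\nu$ minus spins by a constant times $e^{\beta'\nu/w}$. Hence, on the above event and simultaneously for all $\beta'\ge200$,

$$\log\frac{\tilde L_n(\beta',-\beta'/(2w))}{\tilde L_n(\beta',0)}\ge\frac{\beta'w}2-45w-288\beta'\delta w\ge5w .$$

Finally, a change of boundary alters $\log L_n$ by at most $Cn$ on bounded sets of parameters. Lemma 4(c), with $u=(-1,0)$, therefore gives $\tilde L_n(\beta-1,0)<\tilde L_n(\beta,0)$ for large $n$. By concavity, the supremum over $T_1$ may be restricted to $\beta'\ge\beta-1\ge200$. So, with probability tending to one, the tiled criterion of $T_2$ exceeds that of $T_1$ by at least $5w-\log n>0$. $\square$
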